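# Uniform Deconvolution in the Plane: A Mean Field Limit for the Nonparametric MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar uniform deconvolution problem, a distribution $\mu_0$ has to be recovered from a sample blurred by noise that is uniform on the unit disc. We find the local limit of the nonparametric maximum likelihood estimator when $\mu_0$ lives on a compact convex set of any size and has a density bounded away from zero and infinity there. Magnified by $n^{1/5}$ around a point $x$, the estimator tends in law to a stationary random measure. The convergence holds in Lebesgue measure with respect to $x$.

If the support is wider than the disc, the likelihood equations contain an off-diagonal term of leading order, as Groeneboom and Jongbloed observed on the line. In the plane this term obeys a mean field theory. The limit at $x$ solves a single nonnegative least squares problem with Gaussian noise, whose coefficients are determined by an explicit variational problem. The planar analogues of the two constants conjectured on the line are the high and low frequency limits of its information coefficient. For almost every $x$, dropping the off-diagonal term gives the correct limit if and only if no interior point of the support lies at distance 2 from $x$.

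## 1. Introduction

Suppose that a point $U$ is drawn from an unknown distribution $\mu_0$ on $\mathbb R^2$ and is recorded as
$$S=U+V,$$
where $V$ is independent of $U$ and uniform on the closed unit disc $B$. This is the usual model for a photon in an out-of-focus picture. If $U$ has distribution $\mu$, then $S$ has density
$$g_\mu(s)=k*\mu(s)=\pi^{-1}\mu(s+B),\qquad k=\pi^{-1}1_B. \tag{1.1}$$
Given a sample $S_1,\dots,S_n$ from $g_0=g_{\mu_0}$, the nonparametric MLE $\hat\mu_n$ maximizes
$$\sum_{i=1}^n\log g_\mu(S_i) \tag{1.2}$$
over all probability measures on $\mathbb R^2$. A maximizer exists, because (1.2) depends only on the masses of finitely many sets. We allow any measurable choice and write $\hat g_n=g_{\hat\mu_n}$.

Groeneboom and Jongbloed [8] study this estimator on the line, with deblurring as a motivating application, and point out a dichotomy. If the support of the unknown distribution function $F_0$ is no longer than that of the noise, the MLE has a Chernoff limit. If it is longer, the likelihood equation at $t$ also contains the estimation errors at $t\pm1$, and this off-diagonal term is as large as the diagonal one. They formulate two candidate limits, with information constants
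$$\frac1{F_0(t)-F_0(t-1)}+\frac1{F_0(t+1)-F_0(t)}\qquad\text{and}\qquad\frac1{F_0(t)}+\frac1{1-F_0(t)}. \tag{1.3}$$
The first comes from dropping the off-diagonal term, a step that is justified in [6] when the noise has an observed random width with a smooth density. The second governs the variance of smoothed estimators [7, 8].

We solve the corresponding problem in the plane. The resolution of the MLE is now $n^{-1/5}$, and the off-diagonal term at $x$ collects the errors along the circle of radius 2 around $x$. It is again of leading order. But the circle passes through about $n^{1/5}$ resolution cells, and a central limit effect sets in. The term splits into a Gaussian field and a linear reaction to the error at $x$ itself. The first part changes the noise and the second lowers the information. Both depend on the behavior of the MLE elsewhere, which leads to a self-consistent description.

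Earlier work on related imaging problems treats the role of the positivity constraint [13], sparsity of likelihood maximizers [14], rates for signals with finitely many atoms [10], and kernel estimators for noise that is uniform on a square [2]. We know of no earlier limit law for the MLE in model (1.1). Reductions of a large convex estimation problem to one self-consistent Gaussian problem are familiar for random design matrices [1, 15] and for nearly deterministic ones [5], and they suggested the form of our result. Here the operator is a fixed convolution, and the oscillation of its Fourier transform takes the place of randomness.

The results are stated in Section 2, and Section 3 gives the rate of convergence. Section 4 contains a limit theorem for random fields with oscillating phases, which is the source of the Gaussian behavior. In Section 5 we use it to show that the MLE converges to the solution of a quadratic problem, and in Section 6 we identify that solution. Two approximation lemmas are proved in the Appendix.

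## 2. The limit distribution

We assume throughout:

**(C)** *The set $\Omega\subset\mathbb R^2$ is compact and convex, with nonempty interior $\Omega^\circ$. The measure $\mu_0$ has a density $f_0$ that vanishes off $\Omega$ and is bounded away from zero and infinity on $\Omega$.*

No continuity of $f_0$ is needed, and the estimator does not use $\Omega$.

Put $\delta=n^{-1/5}$. We write $\mathcal F$ for the Fourier transform, $\psi(D)$ for the multiplier with symbol $\psi$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Sobolev norm is $\|\nu\|_{H^s}=\|\langle D\rangle^s\nu\|_2$. In frequency integrals, $d\xi$ is Lebesgue measure divided by $(2\pi)^2$. The density of $N(0,t^2I)$ is $\phi_t$. Constants $C$ depend only on $\mu_0$, unless indicated otherwise.

### 2.1. Chains and the two constants

The asymptotics of the Bessel function $J_1$ give
$$\mathcal Fk(\xi)=\frac{2J_1(|\xi|)}{|\xi|}=\langle\xi\rangle^{-3/2}\Big\{2\sqrt{2/\pi}\,\sin(|\xi|-\pi/4)+o(1)\Big\},\qquad|\xi|\to\infty. \tag{2.1}$$
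So an oscillation of $\mu$ near $x$, with a high frequency $\xi$ of direction $\theta=\xi/|\xi|$, is seen in the data near $x+\theta$ and $x-\theta$. There it is confounded with oscillations near $x\pm2\theta$.

For $x\in\Omega^\circ$ and $\xi\ne0$, the *chain* through $(x,\xi)$ consists of the points $x_j=x+2j\theta$ with
$$j\in I=I(x,\theta)=\{j\in\mathbb Z:x_j\in\Omega^\circ\}=\{j_-,\dots,j_+\}.$$
It is the counterpart of the equally spaced inspection times in the interval censoring representation of [8]. Define a positive definite matrix $A$, indexed by $I$, by
$$b^TAb=\sum_{j=j_--1}^{j_+}\kappa_j(b_{j+1}-b_j)^2,\qquad\kappa_j=\frac2{\pi g_0(x_j+\theta)},$$
where $b_j=0$ for $j\notin I$. Put
$$c(x,\theta)=A_{00}=\frac2\pi\Big\{\frac1{g_0(x-\theta)}+\frac1{g_0(x+\theta)}\Big\},$$
$$c_*(x,\theta)=\frac1{(A^{-1})_{00}}=\frac2\pi\Big\{\frac1{\sum_{j=j_-}^0g_0(x_j-\theta)}+\frac1{\sum_{j=0}^{j_+}g_0(x_j+\theta)}\Big\}.$$
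On the line, the last two sums telescope to $F_0$ and $1-F_0$. Thus $c$ and $c_*$ are the planar versions of the constants (1.3). We have $c_*\le c$, with equality exactly when $I=\{0\}$.

### 2.2. A variational formula

Let $W$ be white noise on $\mathbb R^2$. A real, centered, square integrable functional $\Phi$ of $W$ defines a stationary field, by shifting $W$. Write
$$\Phi=\alpha(D)W+\Phi_2,$$
where the first term is the best linear approximation. Put $a=|\alpha|$, and let $q$ be the spectral density of $\Phi_2$.

We call $\Phi$ *admissible at level* $\lambda\ge0$ if $\lambda+|D|^{3/2}\phi_t*\Phi\ge0$ a.s. for all $t>0$. In that case $\lambda+|D|^{3/2}\Phi$ is a stationary nonnegative random measure with intensity $\lambda$.

An *admissible family* is a measurable family $(\Phi_x)_{x\in\Omega}$ such that $\Phi_x$ is admissible at level $f_0(x)$ and $\int\mathbb E\Phi_x^2\,dx<\infty$. It gives functions $a(x,\xi)$ and $q(x,\xi)$. Along a chain, write $a_j=a(x_j,\xi)$ and $q_j=q(x_j,\xi)$.

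Take a Euclidean space with orthonormal basis $\{w_j:j_--1\le j\le j_+\}\cup\{e_j:j\in I\}$, and define
$$\Psi(x,\xi)=\min\sum_{j=j_--1}^{j_+}\Big\{\tfrac12\kappa_j|v_{j+1}-v_j|^2-\sqrt{\kappa_j}\,\langle v_{j+1}-v_j,w_j\rangle\Big\}. \tag{2.2}$$
The minimum is over vectors $v_j$ that vanish for $j\notin I$ and satisfy
$$v_j=\sqrt{q_j}\,e_j+\ell_j,\qquad\ell_j\perp e_j,\qquad|\ell_j|\le a_j,\qquad j\in I. \tag{2.3}$$
One can think of $v_j$ as the error at $x_j$. Its nonlinear part has a direction of its own, while its linear part may be correlated with everything else. Finally, put
$$\mathcal R(\Phi)=\int_\Omega\int\frac{\Psi(x,\xi)}{|I(x,\theta)|}\,d\xi\,dx. \tag{2.4}$$
By Lemma 5.1 below, this is well defined in $(-\infty,\infty]$.

The magnified MLE is the random measure
$$M_{n,x}(E)=\delta^{-2}\hat\mu_n(x+\delta E).$$
Let $\operatorname{dist}$ be any bounded metric for convergence in law of random measures under the vague topology.

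**Theorem 2.1.** *Assume* (C).

1. *$\mathcal R$ attains its minimum over admissible families. Up to null sets, all minimizers have the same $a$ and $q$, and give the same nondegenerate law for $M_x=f_0(x)+|D|^{3/2}\Phi_x$.*
2. *As $n\to\infty$,*
$$\int_\Omega\operatorname{dist}(M_{n,x},M_x)\,dx\to0.$$
3. *The quantity $n^{3/5}\int(\sqrt{\hat g_n}-\sqrt{g_0})^2$ converges in probability to a constant in $(0,\infty)$.*

### 2.3. The off-diagonal term

Let $\sigma$ be an even function lying between two positive constants, and let $\tau\in L^\infty+L^2$ be even and nonnegative. Consider the problem of minimizing
$$\int\big\{\tfrac12\sigma\,(a^2+q)-\tau\operatorname{Re}\alpha\big\}\,d\xi \tag{2.5}$$
over all $\Phi$ admissible at level $\lambda$. This is a stationary nonnegative least squares problem, with information $\sigma$ and Gaussian noise of spectral density $\tau^2$. It has a unique solution $\Phi$ (Lemma 5.1), and we write $M(\lambda,\sigma,\tau)=\lambda+|D|^{3/2}\Phi$. This measure plays the role that the convex minorant of Brownian motion with parabolic drift plays on the line. Dropping the off-diagonal term amounts to taking $\sigma=\tau^2=c(x,\cdot)$.

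Now take $a$ and $q$ from Theorem 2.1. Let $\gamma_j/2\ge0$ be the Lagrange multiplier of the constraint $|\ell_j|^2\le a_j^2$ in (2.2), with $\gamma_j=\infty$ if $a_j=0$. Define
$$\sigma(x,\xi)=\min\Big\{b^TAb+\sum_{j\ne0}\gamma_jb_j^2:\ b\in\mathbb R^I,\ b_0=1\Big\}. \tag{2.6}$$
With $b$ the minimizer in (2.6), define
$$\tau(x,\xi)^2=b^TAb+\sum_{j\in I\setminus\{0\}}\big\{\sigma(x_j,\xi)b_j-(Ab)_j\big\}^2q_j. \tag{2.7}$$

**Theorem 2.2.** *Assume* (C). *For almost every $x\in\Omega$, the limit $M_x$ has the law of $M(f_0(x),\sigma(x,\cdot),\tau(x,\cdot))$. Moreover $c_*\le\sigma\le c$, and*
$$\sigma(x,R\xi)\to c(x,\theta)\quad(R\to\infty),\qquad\sigma(x,R\xi)\to c_*(x,\theta)\quad(R\to0),$$
*in Lebesgue measure on bounded subsets of $\Omega\times\mathbb R^2$.*

**Theorem 2.3.** *Assume* (C). *For almost every $x\in\Omega$, the limit $M_x$ has the law of $M(f_0(x),c(x,\cdot),\sqrt{c(x,\cdot)})$ if and only if the circle of radius 2 around $x$ does not meet $\Omega^\circ$. In particular, the two laws agree almost everywhere if and only if $\Omega$ has diameter at most 2.*

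## 3. The rate of convergence

Let $\mathcal M$ be the set of probability measures on $\Omega+2B$. It contains $\hat\mu_n$, since a maximizer has no mass outside the discs $S_i+B$. Put
$$\Delta(g,g')^2=\int\frac{(g-g')^2}{g+g'},\qquad\mathcal M_\Lambda=\{\mu\in\mathcal M:\Delta(g_\mu,g_0)\le\Lambda\delta^{3/2}\}.$$
The empirical and true distributions of the $S_i$ are $\mathbb Q_n$ and $Q_0$.

Let $\Omega_t=\{x:x+tB\subset\Omega\}$. Shrinking $\Omega$ towards an interior point shows that $\Omega\subset\Omega_t+CtB$ for small $t$. By Steiner's formula,
$$|\Omega\setminus\Omega_t|+|(\Omega+B)\setminus(\Omega_t+B)|\le Ct. \tag{3.1}$$
Also, for $t\le1$,
$$s\in\Omega_t+B\quad\Longrightarrow\quad(s+B)\cap\Omega\text{ contains a disc of radius }t/2. \tag{3.2}$$

**Lemma 3.1.** *Let $\mu,\mu'\in\mathcal M$, $r=\|\mu-\mu_0\|_{H^{-3/2}}$ and $0<\epsilon\le1$. Then:*

1. $\|\mu-\mu'\|_{H^{-3/2}}\le C\|g_\mu-g_{\mu'}\|_2\le C\Delta(g_\mu,g_{\mu'})$.
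2. *$|\mu(K)-\mu_0(K)|\le C\sqrt r$ for every closed convex set $K$. In particular, $\|g_\mu-g_0\|_\infty\le C\sqrt r$.*
3. $\|g_\mu-\phi_{\epsilon\delta}*g_\mu\|_2^2\le C\epsilon(\delta^3+r^2)$.

*Proof.* (1) We use the Logvinenko–Sereda theorem [9]: if $E$ fills a fixed positive fraction of every disc of some fixed radius, then $\int|\mathcal Fu|^2\le C\int_E|\mathcal Fu|^2$ for all $u\in L^2$ supported in a fixed compact set. By (2.1), the set $E=\{|\mathcal Fk|\ge\frac12\langle\xi\rangle^{-3/2}\}$ qualifies.

Let $\rho$ be the product of $\mathcal F^{-1}\langle\xi\rangle^{-3/2}$ and a nonzero function in $C_c^\infty$ with nonnegative Fourier transform. Then $\rho$ has compact support and $\mathcal F\rho\asymp\langle\xi\rangle^{-3/2}$. Taking $u=\rho*(\mu-\mu')$ gives the first inequality. The second holds because $g_\mu+g_{\mu'}\le2/\pi$.

(2) We may assume $K\subset\Omega+2B$ and $0<r\le1$. Mollifying inner and outer parallel sets of $K$ at scale $u\le1$ gives smooth functions $\chi_-\le1_K\le\chi_+$ with $\int(\chi_+-\chi_-)\le Cu$. Their derivatives of order $i\ge1$ are $O(u^{-i})$ and vanish off a set of area $Cu$. Hence
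$$\|\chi_\pm\|_{H^{3/2}}^2\le\|\chi_\pm\|_{H^1}\|\chi_\pm\|_{H^2}\le Cu^{-2},$$
and $|\mu(K)-\mu_0(K)|\le C(u+r/u)$. Take $u=\sqrt r$.

(3) Put
$$H(t)=\int(t^{-2}+|\xi|^2)^{-3/2}|\mathcal F\mu|^2\,d\xi=\frac t{2\pi}\iint e^{-|x-y|/t}\,\mu(dx)\mu(dy).$$
By (2.1), the left side of (3) is at most $CH(\epsilon\delta)$. Since $\mu\ge0$, the ratio $H(t)/t$ is nondecreasing. So $H(\epsilon\delta)\le\epsilon H(\delta)\le2\epsilon(r^2+\delta^3\|f_0\|_2^2)$. ∎

**Lemma 3.2.** *Let $\mathcal G$ be a class of functions, containing $0$, of the form*
$$s\mapsto1_\Sigma(s)\,F\big(s,g_{\mu_1}(s),\dots,g_{\mu_4}(s)\big).$$
*Here $\Sigma$ and $F$ are fixed, $F$ is $K$-Lipschitz in its last four arguments, and the $\mu_i$ are nonnegative measures of mass at most $m$. Suppose $|f|\le b$ and $Q_0f^2\le\Lambda^2\delta^3$ for $f\in\mathcal G$. Then, with $\beta=Km\,Q_0(\Sigma)^{1/2}$,*
$$\mathbb E\sup_{f\in\mathcal G}|(\mathbb Q_n-Q_0)f|\le C\delta^3\big(\beta^{2/3}\Lambda^{1/3}+\beta^{4/5}b^{1/5}\big).$$

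*Proof.* Unit discs cut out $O(N^2)$ subsets of any $N$ points. By the packing lemma [12, Lemma 5.14], their indicators therefore have covering numbers at most $C\epsilon^{-4}$ in every empirical $L^2$ norm. A class bounded by 1 with covering numbers at most $C\epsilon^{-v}$ has a convex hull of entropy $O(\epsilon^{-2v/(v+2)})$ [17, Theorem 2.6.9]. So $\mathcal G$ has $L^2(\mathbb Q_n)$-entropy at most $C(\beta_n/\epsilon)^{4/3}$, where $\beta_n=Km\,\mathbb Q_n(\Sigma)^{1/2}$.

Call the expected supremum $Z$. Symmetrization, Dudley's bound and Hölder's inequality give
$$Z\le Cn^{-1/2}\beta^{2/3}\big(\mathbb E\sup_{\mathcal G}\mathbb Q_nf^2\big)^{1/6}.$$
By the contraction inequality, the last expectation is at most $\Lambda^2\delta^3+CbZ$. Solve for $Z$, using $n=\delta^{-5}$. ∎

Put $\zeta_\mu=(g_\mu-g_0)/(g_\mu+g_0)$ and $\Sigma_t=\{0<g_0\le t^2\}$.

**Lemma 3.3.** *For $\Lambda\ge1$ and $0<t\le1$,*
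$$\mathbb E\sup_{\mu\in\mathcal M_\Lambda}|(\mathbb Q_n-Q_0)(\zeta_\mu1_{\Sigma_t})|\le C\Lambda\delta^3(t^{1/3}+\delta^{1/12}). \tag{3.3}$$
*Moreover, $\mathbb P(\hat\mu_n\notin\mathcal M_\Lambda)\le C/\Lambda$.*

*Proof.* By (3.2), for small $u$ the set $\Sigma_u$ is disjoint from $\Omega_{Cu}+B$. So $Q_0(\Sigma_u)\le Cu^3$ by (3.1). On $\Sigma_u$, the function $g_\mu$ depends only on the part of $\mu$ outside $\Omega_{Cu}$. By Lemma 3.1 that part has mass at most $C(u+\Lambda^{1/2}\delta^{3/4})$. For $u$ bounded away from zero, both bounds hold trivially with all of $\mu$.

Apply Lemma 3.2 on $\Sigma_u\setminus\Sigma_{u/2}$, with $K=8/u^2$ and $b=1$. Then
$$\beta\le C\big\{u^{1/2}+(\Lambda\delta^{3/2}/u)^{1/2}\big\}.$$
Summing over $u=2^{-i}t\ge\delta^{5/4}$ gives the right side of (3.3). The remaining set has probability $O(\delta^{15/4})$, which is absorbed in that bound.

Next we use the standard inequality for convex models [16]. For any $\tilde\mu\in\mathcal M$, put $\tilde g=g_{\tilde\mu}$ and $\zeta=(\hat g_n-\tilde g)/(\hat g_n+\tilde g)$. Comparing $\hat\mu_n$ with $(\hat\mu_n+\tilde\mu)/2$ gives $\mathbb Q_n\zeta\ge\mathbb Q_n\log(1+\zeta)\ge0$. Since $\int\tilde g\zeta=-\frac12\Delta(\hat g_n,\tilde g)^2$, we obtain
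$$\tfrac12\Delta(\hat g_n,\tilde g)^2\le(\mathbb Q_n-Q_0)\zeta-\int(\tilde g-g_0)\zeta. \tag{3.4}$$
Take $\tilde\mu=\mu_0$ and use (3.3) with $t=1$. By Markov's inequality, $\hat\mu_n$ lies in $\mathcal M_{2\Lambda}\setminus\mathcal M_\Lambda$ with probability at most $C/\Lambda$. Sum over dyadic multiples of $\Lambda$. ∎

## 4. Interlude; random fields with oscillating phases

On the scale $\delta$ the disc has radius $L=1/\delta$, and (2.1) produces the operators $e^{\pm iL|D|}$. The positivity constraint, on the other hand, acts pointwise. In this section we construct a limit space on which both kinds of operation make sense.

### 4.1. A central limit theorem

**Lemma 4.1.** *Let $l_1,\dots,l_N$ be nonzero, pairwise nonproportional real linear combinations of the variables $\xi_1,\dots,\xi_d\in\mathbb R^2$. Let $\Theta=\sum m_i|l_i|$, with $m_1\ne0$. Then $\int ue^{iL\Theta}\to0$ as $L\to\infty$, for every $u\in L^1(\mathbb R^{2d})$.*

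*Proof.* The kernels of the $l_i$ are distinct subspaces of codimension 2. The complement of their union is connected, and $\Theta$ is real analytic there. It is not constant, since it is not differentiable at a point that lies only in the first kernel. So $\nabla\Theta\ne0$ almost everywhere, and the image of $u\,d\xi$ under $\Theta$ is absolutely continuous. Apply the Riemann–Lebesgue lemma. ∎

The lemma is false on the line, where $|\xi_1+\xi_2|-|\xi_1|-|\xi_2|$ vanishes on a quadrant.

Let $I_d(u)$, for $u\in L^2(\mathbb R^{2d})$, be the multiple Wiener–Itô integral of $W$ in spectral form, normalized by $I_1(u)=u(D)W(0)$. We use three standard facts [11].

- Integrals of different orders are orthogonal, and $\mathbb EI_d(u)\overline{I_d(u')}=\sum_\pi\langle u,\pi u'\rangle$, the sum being over permutations of the variables.
- The product $I_d(u)I_{d'}(u')$ is the sum, over all partial matchings of the two sets of variables, of the integrals with kernels $\int u(\xi,\eta)u'(\xi',-\eta)\,d\eta$. Here $\eta$ stands for the matched variables.
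- On sums of integrals of bounded order, all $L^p$ norms with $p<\infty$ are equivalent.

A *pattern* of order $d\ge1$ assigns an integer $m_E$ to each nonempty $E\subset[d]=\{1,\dots,d\}$. The sets with $m_E\ne0$ are the edges of a hypergraph on $[d]$, and we speak of connected patterns and of components accordingly. With $\xi_E=\sum_{i\in E}\xi_i$, define the stationary fields
$$X^L_{u,m}(z)=I_d\big(u\,e^{iL\Theta_m}e^{iz\cdot\xi_{[d]}}\big),\qquad\Theta_m=\sum_Em_E|\xi_E|.$$
Write $X^L_{u,m}=X^L_{u,m}(0)$. This family is closed under shifts and complex conjugation. By Lemma 4.1, for patterns of equal order,
$$\mathbb EX^L_{u,m}\overline{X^L_{u',m'}}\to\sum_{\pi:\ \pi m'=m}\langle u,\pi u'\rangle. \tag{4.1}$$

**Lemma 4.2.** *The variables $X^L_{u,m}$ with connected $m$ converge jointly, in law and in moments, to a centered Gaussian family $X_{u,m}$. If $m$ has components $m_1,\dots,m_r$ and $u=u_1\otimes\dots\otimes u_r$, then*
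$$X^L_{u,m}-P(X^L_{u_1,m_1},\dots,X^L_{u_r,m_r})\to0\quad\text{in every }L^p,\ p<\infty,$$
*where $P$ is the polynomial that defines the Wick product of the $X_{u_i,m_i}$.*

*Proof.* Write $X_i=X^L_{u_i,m_i}$, and let $[X_1\cdots X_r]$ denote $X^L_{u,m}$. Expand $X_1\,[X_2\cdots X_r]$ by the product formula. The empty matching gives $[X_1\cdots X_r]$.

For a nonempty matching, let $m'$ be the pattern of the second factor and put
$$\Theta(\xi,\xi',\eta)=\Theta_{m_1}(\xi,\eta)+\Theta_{m'}(\xi',-\eta).$$
The squared norm of the resulting kernel is an oscillatory integral with phase $\Theta(\xi,\xi',\eta)-\Theta(\xi,\xi',\eta')$. Its amplitude is integrable by the Cauchy–Schwarz inequality. By Lemma 4.1 it tends to zero unless all terms of $\Theta$ that involve $\eta$ cancel.

An edge containing both matched and unmatched variables cannot cancel. Since $m_1$ is connected, all its variables must therefore be matched. On their partners $m'$ must equal $-m_1$, so the partners form one component of $m'$. Hence, in $L^2$,
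$$X_1\,[X_2\cdots X_r]=[X_1\cdots X_r]+\sum_{j\ge2}\mathbb E(X_1X_j)\Big[\prod_{i\ne1,j}X_i\Big]+o(1).$$
The covariances converge by (4.1), and this is the recursion for Wick products. The second assertion follows by induction. Taking expectations, every Wick polynomial of positive degree has mean tending to zero. So all joint moments converge to Gaussian ones. ∎

### 4.2. The limit space

Consider the probability space generated by the Gaussian family of Lemma 4.2. Let $\mathsf H$ be its space of centered, complex, square integrable variables. Write $\mathsf H=\mathsf H_1\oplus\mathsf H_2$, where $\mathsf H_1$ is the closed span of the Gaussian family, and let $P_1,P_2$ be the two projections.

For disconnected $m$, define $X_{u,m}$ by Wick products, linearity and continuity. These variables span $\mathsf H_2$, and all inner products are given by the right side of (4.1). Translation by $z$ multiplies $u$ by $e^{iz\cdot\xi_{[d]}}$ and preserves the Gaussian law. Thus every element of $\mathsf H$ is a stationary field.

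By (4.1), $\mathsf H$ is the sum over $d$ of the permutation invariant parts of $L^2(\mathbb R^{2d})\otimes\ell^2(\text{patterns of order }d)$. Using the coordinates $\xi=\xi_{[d]}$ and $\xi_i-\xi/d$, we get
$$\mathsf H=L^2(d\xi;\mathsf K),\qquad\mathsf K=\mathsf K_1\oplus\mathsf K_2.$$
Here $\mathsf K$ is a fixed separable Hilbert space with norm $|\cdot|$, split according to connected and disconnected patterns. The operator $\psi(D)$ is multiplication by $\psi(\xi)$.

The pattern $m=0$ of order 1 gives a unit vector $w\in\mathsf K_1$ that represents the original noise: $u(D)W$ corresponds to $u(\xi)w$. Let $\mathsf V$ be the unitary operator on $\mathsf K$ that adds 1 to $m_{[d]}$ and multiplies by $e^{-i\pi/4}$. A disconnected pattern has $m_{[d]}=0$, so it becomes connected when $m_{[d]}$ is changed. Therefore:

> **(G)** For $j\ne0$ we have $\mathsf V^j\mathsf K_2\subset\mathsf K_1$. The vectors $\mathsf V^jw$, $j\in\mathbb Z$, lie in $\mathsf K_1$. These vectors and the spaces $\mathsf V^j\mathsf K_2$, $j\in\mathbb Z$, are all mutually orthogonal.

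Complex conjugation of random variables exchanges the frequencies $\xi$ and $-\xi$, fixes $w$, and turns $\mathsf V$ into $\mathsf V^{-1}$.

We now add the location $x$. Put
$$\mathcal H=L^2(dx;\mathsf H)=L^2(dx\,d\xi;\mathsf K),\qquad(\mathsf Uh)(x,\xi)=\mathsf Vh(x+\theta,\xi).$$
On $\mathcal H$, multipliers and convolutions act on the stationary field $h(x)$, for each fixed $x$.

Call $h$ *simple* if it is a finite sum of terms $X_{u(x,\cdot),m}$ with $u\in L^2(\mathbb R^2\times\mathbb R^{2d})$. Let $h^L$ be the corresponding sum of the functions $x\mapsto X^L_{u(x,\cdot),m}(Lx)$, regarded as an element of $L^2(\mathbb P\times dx)$. The norms of that space and of $\mathcal H$ are both written $\|\cdot\|$. By (4.1) and dominated convergence, $\langle h^L,h'^L\rangle\to\langle h,h'\rangle$.

The following notions adapt stochastic two-scale convergence [4]. For a bounded sequence $y_n$ in $L^2(\mathbb P\times dx)$, write $y_n\rightharpoonup y\in\mathcal H$ if $\langle y_n,h^L\rangle\to\langle y,h\rangle$ for all simple $h$. Write $y_n\Rightarrow y$ if in addition $\|y_n\|\to\|y\|$. In that case $\|y_n-h^L\|\to\|y-h\|$ for all simple $h$.

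Simple elements are dense in the separable space $\mathcal H$. So every bounded sequence has a $\rightharpoonup$-convergent subsequence, and every $y$ is a $\Rightarrow$-limit. The norm is lower semicontinuous under $\rightharpoonup$. If $y_n\rightharpoonup y$ and $y_n'\Rightarrow y'$, then $\langle y_n,y_n'\rangle\to\langle y,y'\rangle$.

Put $D_n=\delta\langle D\rangle$, acting on functions of $x$.

**Lemma 4.3.**

1. *Both kinds of convergence are preserved by the following operators:*
   - *multiplication by a bounded function of $x$;*
   - *$\psi(\delta D)$ and $\psi(D_n)$, for bounded, almost everywhere continuous $\psi$, with limits $\psi(D)$ and $\psi(|D|)$;*
   - *$D_n^{3/2}\psi(\delta D)$, for Schwartz functions $\psi$, with limit $|D|^{3/2}\psi(D)$;*
   - *$y\mapsto\langle D\rangle^{3/2}k*y$, with limit $-i\sqrt{2/\pi}\,(\mathsf U-\mathsf U^{-1})$.*
2. *Let $y_n\Rightarrow y$ be real, possibly vector valued. Then the quadratic Wasserstein distance between the laws of $y_n(x)$ and $y(x)$ tends to zero in $L^2(dx)$. Also, $|y_n|^2$ is uniformly integrable for $\mathbb P\times dx$, and $\int|y_n|^2dx\to\|y\|^2$ in probability.*
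3. *Let $\mu_n$ be random probability measures with $D_n^{-3/2}(\mu_n-\mu_0)\rightharpoonup h$. Then $f_0+|D|^{3/2}\phi_t*h\ge0$ for every $t>0$.*

*Proof.* (1) The first case is immediate. Applying a multiplier $\psi_n(D)$ to $h^L$ multiplies the Fourier transform in $x$ of $u$, at frequency $p$, by $\psi_n(p+L\xi_{[d]})$. In the second and third cases these factors converge boundedly almost everywhere. In the last case use (2.1) and
$$e^{i|p+L\xi|}e^{-iL|\xi|}\to e^{ip\cdot\theta}.$$
The factor $e^{iL|\xi|}$ changes the pattern, and $e^{ip\cdot\theta}$ shifts $x$. This proves the claim for the sequences $h^L$, and hence for $\Rightarrow$ by density. Taking adjoints gives it for $\rightharpoonup$.

(2) By density it suffices to treat $y=\sum_i1_{E_i}(x)P_i$, with disjoint bounded sets $E_i$ and centered polynomials $P_i$ in the Gaussian family. The first two claims then follow from Lemma 4.2. For the last, expand $P_i^2-\mathbb EP_i^2$ in Wick products and note that
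$$\mathbb E\Big|\int_{E_i}X^L_{u,m}(Lx)\,dx\Big|^2\le d!\int|u|^2\,|\mathcal F1_{E_i}(L\xi_{[d]})|^2\to0.$$

(3) Test the nonnegative function $\phi_{t\delta}*\mu_n$ against $\chi(x)P(X^L(Lx))^2$. Here $0\le\chi\in C_c^\infty$, and $P$ is a real-valued polynomial in finitely many connected fields $X^L$. Split $P^2$ into its mean and its centered part. Since $\|D_n^{3/2}\chi\|_2\to0$, we have $\mathbb E\int\chi\,\phi_{t\delta}*(\mu_n-\mu_0)\to0$. Lemma 4.2 and part (1) therefore give
$$\int\chi(x)\,\mathbb E\big[\{f_0(x)+|D|^{3/2}\phi_t*h(x)\}P^2\big]\,dx\ge0.$$
Polynomials are dense in $L^4$ of a Gaussian space, so the claim follows. ∎

We shall also use that, for real $X\in\mathsf H$,
$$\|P_1X\|_{L^2}\le C\|X\|_{L^{12/11}}\le C\|X\|_{L^1}^{5/6}\|X\|_{L^2}^{1/6}. \tag{4.2}$$
This is Hölder's inequality, since $\|P_1X\|_{L^2}=\mathbb E(XG)$ for a standard normal variable $G$.

## 5. Convergence of the MLE

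### 5.1. The limit problem

Let $\mathcal C_\lambda$ be the set of real $\Phi\in\mathsf H$ with $\lambda+|D|^{3/2}\phi_t*\Phi\ge0$ for all $t>0$. Note that $\mathcal C_0=\{0\}$. Let $\mathcal C$ be the closed convex set of all $h\in\mathcal H$ with $h(x)\in\mathcal C_{f_0(x)}$ almost everywhere. For $h\in\mathcal C$ put
$$a(x,\xi)=|P_1h(x,\xi)|,\qquad q(x,\xi)=|P_2h(x,\xi)|^2.$$
The admissible families of Section 2 are the elements of $\mathcal C$ that depend on $W$ only, and for them the notation agrees. Define
$$Th=-i\sqrt{\frac2{\pi g_0}}\,(\mathsf U-\mathsf U^{-1})h,\qquad\mathcal N(h)=\operatorname{Re}\iint\langle Th(s,\xi),w\rangle\,d\xi\,ds,$$
with $Th=0$ where $g_0=0$, and put
$$\mathcal J(h)=\tfrac12\|Th\|^2-\mathcal N(h).$$

Along the chain through $(x,\xi)$, set
$$v_j=\mathsf V^{2j}h(x_j,\xi),\qquad w_j=i\mathsf V^{2j+1}w. \tag{5.1}$$
Then $Th(x_j+\theta,\xi)=-i\sqrt{\kappa_j}\,\mathsf V^{-2j-1}(v_{j+1}-v_j)$. So $\mathcal J(h)$ is obtained from (2.4) by replacing $\Psi$ by the sum in (2.2), evaluated at (5.1). In this formula $\mathsf K$ is viewed as a real Hilbert space.

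**Lemma 5.1.** *For $h\in\mathcal C$ we have $\|Th\|^2\asymp\iint c|h|^2\ge\|h\|^2$, and*
$$\iint\sqrt c\,a\le C\|h\|^{1/3},\qquad\iint_{|\xi|>R}\sqrt c\,a\le CR^{-1/4}\|h\|^{1/6}. \tag{5.2}$$
*Consequently $\mathcal N(h)$ converges absolutely and $\mathcal R(h)>-\infty$. The functional $\mathcal J$ has a unique minimizer $h^*$ on $\mathcal C$, and*
$$\mathcal N(h)-\mathcal N(h^*)\le\langle Th^*,T(h-h^*)\rangle\qquad\text{if }h\in\mathcal C,\ \|Th\|<\infty. \tag{5.3}$$
*Problem (2.5) also has a unique solution.*

*Proof.* Chains have bounded length and $\kappa_j\ge2$, so $\sum b_j^2\le C\,b^TAb$. For $j_-\le j<j_+$ the point $x_j+\theta$ lies in $\Omega$, so $\kappa_j\le C$. The two remaining $\kappa_j$ enter $b^TAb$ and $\sum A_{jj}b_j^2$ in the same way. Thus $b^TAb\asymp\sum A_{jj}b_j^2$, which gives the first claim.

Put $\bar c(x)=\int c(x,\theta)\,d\theta$. A convex set containing a disc of radius $t/2$ has area at least $t/4$ times its perimeter. By (3.2), the length of $(s+\partial B)\cap\Omega$ is therefore at most $Cg_0(s)/t$ for $s\in\Omega_t+B$. Fubini's theorem and (3.1), summed over dyadic layers, give $\int_{\Omega_t}\bar c\le C\log(2/t)$. Hölder's inequality on the layers $\Omega_t\setminus\Omega_{2t}$ then shows that $\int_\Omega\bar c^{\,p}<\infty$ for $0<p<1$.

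The variable $X=|D|^{3/2}\phi_{1/R}*h(x)$ is centered and at least $-f_0(x)$, so $\|X\|_{L^1}\le C$. Also $\|X\|_{L^2}\le CR^{3/2}\|h(x)\|$. By (4.2),
$$\Big(\int_{R<|\xi|\le2R}a^2\,d\xi\Big)^{1/2}\le CR^{-5/4}\|h(x)\|^{1/6}.$$
The left side is also at most $\|h(x)\|$. Hence
$$\int_{R<|\xi|\le2R}\sqrt c\,a\,d\xi\le C\bar c(x)^{1/2}\min\big\{R^{-1/4}\|h(x)\|^{1/6},\ R\|h(x)\|\big\}. \tag{5.4}$$
Sum over dyadic $R$ and apply Hölder's inequality in $x$ to get (5.2). Since $w_j\in\mathsf K_1$, the integral of $|\langle Th,w\rangle|$ is at most $2\iint\sqrt c\,a$. Similarly $\Psi\ge-\sum_jA_{jj}^{1/2}a_j$.

By (5.2), $\mathcal J$ is coercive for the norm $\|Th\|$. On bounded subsets of $\mathcal C$, the functional $\mathcal N$ is a uniform limit of continuous linear functionals, namely its truncations to $|\xi|\le R$. It is therefore weakly continuous there. So a minimizer exists. It is unique by strict convexity, and (5.3) is the first order condition. The same argument applies to (2.5), using the analogue of (5.4) with $c$ replaced by 1. ∎

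### 5.2. Passage to the limit

The next two lemmas are proved in the Appendix.

**Lemma 5.2.** *For each $n$, the sample and $W$ can be defined on one probability space in such a way that, for all $\epsilon>0$ and all bounded $\chi$ with bounded support,*
$$\delta^{-3/2}\phi_{\epsilon\delta}*\{\chi(\mathbb Q_n-Q_0)\}\Rightarrow\chi\sqrt{g_0}\ \phi_\epsilon*W.$$

**Lemma 5.3.** *Let $h\in\mathcal C$ vanish for $x\notin\Omega_u$, where $u>0$, and suppose $|D|^{3/2}h\in\mathcal H$. Then there are random $\tilde\mu_n\in\mathcal M$, equal to $\mu_0$ outside $\Omega_{u/2}$, such that $D_n^{-3/2}(\tilde\mu_n-\mu_0)\Rightarrow h$.*

**Theorem 5.1.** *Assume* (C) *and use the coupling of Lemma 5.2. Put $\hat h_n=D_n^{-3/2}(\hat\mu_n-\mu_0)$, and let $h_n^*\Rightarrow h^*$. Then, in probability,*
$$\int|\hat h_n-h_n^*|^2\,dx\to0,\qquad\delta^{-3}\int\big(\sqrt{\hat g_n}-\sqrt{g_0}\big)^2\to\tfrac14\|Th^*\|^2.$$

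*Proof. Step 1: a competitor.* For small $u>0$, let $\tilde h=1_{\Omega_u}\,\phi_u*h^*$. By Lemma 5.1 and dominated convergence,
$$\|T(\tilde h-h^*)\|\to0,\qquad\mathcal N(\tilde h)\to\mathcal N(h^*)\qquad(u\to0). \tag{5.5}$$
Take $\tilde\mu_n$ from Lemma 5.3, and write $\tilde g_n=g_{\tilde\mu_n}$ and $\tilde h_n=D_n^{-3/2}(\tilde\mu_n-\mu_0)$.

By (3.2), for all small $t$ we have $\tilde g_n=g_0$ and $T\tilde h=0$ on $\{g_0\le t^2\}$. For such $t$, put
$$\omega=g_0^{-1/2}1_{\{g_0>t^2\}},\qquad\tilde y_n=\delta^{-3/2}\omega(\tilde g_n-g_0),\qquad d_n=\delta^{-3/2}(\hat g_n-\tilde g_n).$$
By Lemma 4.3, $\tilde y_n\Rightarrow T\tilde h$.

Let $E_n$ be the event that both $\hat\mu_n$ and $\tilde\mu_n$ lie in $\mathcal M_\Lambda$. Lemma 3.3 and Markov's inequality give $\limsup\mathbb P(E_n^c)\le C/\Lambda$, with $C$ independent of $u$. On $E_n$, both $\hat g_n$ and $\tilde g_n$ are uniformly within a deterministic $o(1)$ of $g_0$, by Lemma 3.1.

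*Step 2: linearization.* Use (3.4) with $\tilde\mu=\tilde\mu_n$. On $\{g_0>0\}$ write
$$\zeta=\zeta_{\hat\mu_n}1_{\Sigma_t}+\tfrac12\omega^2\,\phi_{\epsilon\delta}*(\hat g_n-\tilde g_n)+\rho_n.$$
The first term is controlled by (3.3). On $E_n$, Lemma 3.1 gives
$$\|\rho_n\|_\infty=o(1),\qquad Q_0\rho_n^2\le C_{t,\Lambda}\{\epsilon+o(1)\}\delta^3.$$
The remainder $\rho_n$ vanishes on $\Sigma_t$. Elsewhere it is a $C_t$-Lipschitz function of $\hat g_n$, $\tilde g_n$ and their convolutions with $\phi_{\epsilon\delta}$. So Lemma 3.2 applies to the class of all such remainders, indexed by $\mathcal M_\Lambda\times\mathcal M_\Lambda$.

Put $Z_n=\delta^{-3/2}\phi_{\epsilon\delta}*\{\omega^2(\mathbb Q_n-Q_0)\}$. We obtain
$$\delta^{-3}\mathbb E\big[\Delta(\hat g_n,\tilde g_n)^2;E_n\big]\le\big\langle Z_n-\omega\tilde y_n,\ 1_{E_n}d_n\big\rangle+C\Lambda t^{1/3}+C_{t,\Lambda}\epsilon^{1/6}+o(1). \tag{5.6}$$
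The right side is linear in the MLE, so weak convergence is enough to find its limit.

*Step 3: the limit.* Let $\bar h_n$ equal $\hat h_n$ on $E_n$ and $\tilde h_n$ elsewhere. This sequence is bounded. Pass to a subsequence along which the left side of (5.6) tends to its upper limit and $\bar h_n\rightharpoonup\bar h$. By Lemma 4.3, $\bar h\in\mathcal C$ and
$$1_{E_n}d_n\rightharpoonup\sqrt{g_0}\,T(\bar h-\tilde h).$$
On $E_n$ we have $\delta^{-3}\int\omega^2(\hat g_n-g_0)^2\le2\Lambda^2+o(1)$. Lower semicontinuity, followed by $t\to0$, gives $\|T\bar h\|^2\le2\Lambda^2+\|T\tilde h\|^2$.

By Lemma 5.2, $Z_n\Rightarrow\omega\,\phi_\epsilon*W$. In (5.6) let $n\to\infty$, then $\epsilon\to0$, then $t\to0$. Since $\mathcal N$ converges absolutely,
$$\limsup_n\delta^{-3}\mathbb E\big[\Delta(\hat g_n,\tilde g_n)^2;E_n\big]\le\mathcal N(\bar h)-\mathcal N(\tilde h)-\langle T\tilde h,T(\bar h-\tilde h)\rangle.$$
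By (5.3), this is at most $\mathcal N(h^*)-\mathcal N(\tilde h)+C_\Lambda\|T(\tilde h-h^*)\|$, which tends to zero with $u$ by (5.5).

As $\Lambda$ is arbitrary, $\delta^{-3/2}\Delta(\hat g_n,\tilde g_n)\to0$ in probability when $n\to\infty$ and then $u\to0$. The first claim now follows from Lemma 3.1(1) and $\|\tilde h_n-h_n^*\|\to\|\tilde h-h^*\|$. For the second, note that $\|\sqrt{\hat g_n}-\sqrt{\tilde g_n}\|_2\le\Delta(\hat g_n,\tilde g_n)$, and that by Lemma 4.3(2),
$$\delta^{-3}\int\big(\sqrt{\tilde g_n}-\sqrt{g_0}\big)^2=\big\{\tfrac14+o_p(1)\big\}\int\tilde y_n^2\to\tfrac14\|T\tilde h\|^2\quad\text{in probability.}\qquad∎$$

**Corollary 5.1.** *Put $M_x^*=f_0(x)+|D|^{3/2}h^*(x)$. Then $\int_\Omega\operatorname{dist}(M_{n,x},M_x^*)\,dx\to0$.*

*Proof.* For $\varphi\in C_c^\infty$ and $\psi(\xi)=\mathcal F\varphi(-\xi)$,
$$\int\varphi\,dM_{n,x}=\psi(\delta D)f_0(x)+D_n^{3/2}\psi(\delta D)\hat h_n(x).$$
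The first term tends to $f_0\int\varphi$ in $L^2(dx)$. By Theorem 5.1 and Lemma 4.3, the joint law of finitely many such integrals converges, in measure with respect to $x$, to the corresponding law for $M_x^*$.

Take a countable family of test functions that determines vague convergence. Every subsequence then has a further subsequence along which $M_{n,x}\to M_x^*$ in law for almost every $x$. Dominated convergence completes the proof. ∎

## 6. The mean field structure of the limit

### 6.1. Proof of Theorem 2.1

The program (2.2) is strictly convex. Its minimizer is unique, depends continuously on the data, and does not change if the Euclidean space is enlarged. We also note:

> **(S)** Suppose the $e_j$-coordinates of all the $v_i$ are multiplied by $t\in[0,1)$. Then (2.3) remains true, with $q_j$ replaced by $t^2q_j$. The sum in (2.2) decreases strictly, unless all these coordinates vanish.

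In particular, $\Psi$ is increasing in each $q_j$.

We use second quantization [11, Chapter 4]. A real contraction $O$ of $\mathsf H_1$ extends to an operator $\Gamma(O)$ that applies $O$ to each factor of a Wick product. This operator is a positivity preserving contraction of $L^2$ and fixes constants. The map $\Gamma$ respects products, adjoints and strong limits, and it turns orthogonal projections into conditional expectations.

If $O$ commutes with translations, so does $\Gamma(O)$. In that case $\Gamma(O)$ maps $\mathcal C_\lambda$ into itself and does not increase spectral densities.

Fix $h\in\mathcal C$. Let $\ell\in\mathcal H$ be real, with values in $\mathsf K_1$ and $|\ell|\le a$. For each $x$, let $O_\ell$ act at frequency $\xi$ by
$$O_\ell v=a^{-2}\langle v,P_1h\rangle\,\ell,$$
with $O_\ell=0$ where $a=0$. Put $F(\ell)=\Gamma(O_\ell)h$. Then
$$F(\ell)\in\mathcal C,\qquad P_1F(\ell)=\ell,\qquad|P_2F(\ell)|^2\le q. \tag{6.1}$$

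**Lemma 6.1.** *For every $h\in\mathcal C$,*
$$\mathcal J(h^*)\le\mathcal R(h)\le\mathcal J(h).$$
*If $\mathcal R(h)=\mathcal J(h^*)$, then $h$ and $h^*$ have the same $a$ and $q$, and the fields $h(x)$ and $h^*(x)$ have the same law for almost every $x$.*

*Proof. The second inequality.* In (5.1), put
$$\sqrt{q_j}\,e_j=\mathsf V^{2j}P_2h(x_j,\xi),\qquad\ell_j=\mathsf V^{2j}P_1h(x_j,\xi).$$
If $q_j=0$, take $e_j$ in an additional dimension. By (G), the $e_j$ and $w_j$ are orthonormal and (2.3) holds. So the sum in (2.2) is at least $\Psi$ on every chain.

*The first inequality.* We construct an element of $\mathcal C$ that realizes the optimal configurations. The iteration is in the spirit of Bolthausen's construction [3] for spin glasses.

Write the minimizer of (2.2) at $(x,\xi)$, for the functions $a$ and $q$ of $h$, as
$$\ell_0=\sum_j\alpha_jw_j+\sum_{j\ne0}\beta_j\sqrt{q_j}\,e_j,$$
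with $\beta_j=0$ if $q_j=0$. This is possible by (S). For $\eta\in\mathcal H$ with values in $\mathsf K_2$ and $|\eta|^2\le q$, define
$$(\mathcal S\eta)(x,\xi)=\sum_j\alpha_j\,i\mathsf V^{2j+1}w+\sum_{j\ne0}\beta_j\mathsf V^{2j}\eta(x_j,\xi).$$
By (G), $\mathcal S\eta$ has values in $\mathsf K_1$ and $|\mathcal S\eta|\le a$. It is real if $\eta$ is real. Indeed, conjugation reverses the chain and replaces $w_j$ by $-w_{-j-1}$, and this carries the program at $(x,\xi)$ into the program at $(x,-\xi)$. By (6.1) we can therefore iterate:
$$\ell^0=0,\qquad\ell^{t+1}=\mathcal SP_2F(\ell^t).$$

Write $y\preceq y'$ if $\langle y',y\rangle=|y|^2$ for almost all $(x,\xi)$. If $\ell\preceq\ell'$, then $O_\ell^*O_{\ell'}=O_\ell^*O_\ell$. The same identity holds after applying $\Gamma$. Since all these operators commute with translations, $P_2F(\ell)\preceq P_2F(\ell')$. By (G), $\mathcal S$ also preserves $\preceq$.

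Starting from $\ell^0\preceq\ell^{t-s}$, we get $\ell^s\preceq\ell^t$ for all $s\le t$. Hence
$$|\ell^t-\ell^s|^2=|\ell^t|^2-|\ell^s|^2,$$
and the same identity holds for $P_2F(\ell^t)$. Both sequences are dominated by $|h|$. They therefore converge almost everywhere and in $\mathcal H$.

Let $\ell=\lim\ell^t$ and $h'=F(\ell)$. Then $h'\in\mathcal C$, $P_1h'=\mathcal SP_2h'$, and $q'=|P_2h'|^2\le q$. On each chain, the vectors (5.1) for $h'$ thus form the minimizer of (2.2), with the $e_j$-coordinates multiplied by $(q_j'/q_j)^{1/2}$ whenever $q_j>0$. By (S),
$$\mathcal J(h^*)\le\mathcal J(h')\le\mathcal R(h).$$

*The case of equality.* Now $h'=h^*$, and $q'=q$ by (S). Fix $x$ and put $O=O_\ell$. The contraction $\Gamma(O)$ preserves the norm of $P_2h(x)$, so $\Gamma(O^*O)$ fixes $P_2h(x)$. The powers of $O^*O$ converge strongly to the projection $\Pi$ onto the subspace on which $O$ is isometric. So $\Gamma(\Pi)$ also fixes $P_2h(x)$, and
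$$h(x)=\Gamma(\Pi)h(x)+(1-\Pi)P_1h(x).$$
The last field is Gaussian and independent of the first. A variable that is bounded below cannot have a nondegenerate independent Gaussian summand. Applying this to $|D|^{3/2}\phi_t*h(x)$ shows that the last field is zero.

Thus $h(x)$ is a functional of the range of $\Pi$. On this range $O$ is an isometry commuting with translations. Hence $h^*(x)=\Gamma(O)h(x)$ has the same law as $h(x)$, and the same $a$ and $q$. ∎

*Proof of Theorem 2.1.* By Lemma 6.1, $h^*$ minimizes $\mathcal R$ over $\mathcal C$. Apply (6.1) to $h=h^*$ and $\ell=aw$. The result depends on $W$ only, has the same $a$, and has no larger $q$. It is therefore an admissible family that minimizes $\mathcal R$.

By Lemma 6.1, every minimizing family has the same $a$ and $q$ as $h^*$, and gives $M_x$ the law of $M_x^*$. The convergence statements are Corollary 5.1 and Theorem 5.1. Finally, $h^*(x)\ne0$ for almost every $x\in\Omega$, by (6.7) below. This gives nondegeneracy and positivity of the constant. ∎

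### 6.2. Proof of Theorem 2.2

Since $\mathcal R(h^*)=\mathcal J(h^*)$, the vectors (5.1) for $h^*$ minimize (2.2) on almost every chain. Put
$$\eta_j=\sqrt{q_j}\,e_j,\qquad\mathsf n_j=\sqrt{\kappa_{j-1}}\,w_{j-1}-\sqrt{\kappa_j}\,w_j,\qquad r_j=(Av)_j-\mathsf n_j.$$
The $\mathsf n_j$ have Gram matrix $A$, and $r_j$ is the gradient of the sum in (2.2) with respect to $v_j$. Write $r(x,\xi)=r_0$, so that $r_j=\mathsf V^{2j}r(x_j,\xi)$. Also write $\sigma_j=\sigma(x_j,\xi)$.

*The multipliers.* If $a_j=0$, then $\ell_j=0$. The other constraints satisfy Slater's condition, so there are $\gamma_j\ge0$ with
$$r_j+\gamma_j\ell_j\in\mathbb Re_j\qquad\text{whenever }a_j>0. \tag{6.2}$$
Let a superscript $w$ denote projection onto the span of the $w_i$. For the indices with $a_j>0$, (6.2) gives $(Av^w)_j+\gamma_jv_j^w=\mathsf n_j$. For the other indices, $v_j^w=0$. The $\mathsf n_j$ are linearly independent, so $v_j^w\ne0$ whenever $a_j>0$, and then
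$$\gamma_j=|r_j^w|/|v_j^w|. \tag{6.3}$$
In particular the multipliers are unique and measurable, and $\sigma$ is even in $\xi$.

The minimizer $b$ in (2.6) is characterized by $b_0=1$ and, for $j\ne0$, by $(Ab)_j+\gamma_jb_j=0$, or $b_j=0$ if $\gamma_j=\infty$. It satisfies $(Ab)_0=\sigma_0$. By (6.2), the $e_0$-coordinates of the $v_j$ solve the same linear equations, so they equal $\sqrt{q_0}\,b_j$. The $e_0$-coordinate of $r_0$ is therefore $\sigma_0\sqrt{q_0}$. The same holds at every point of the chain, so
$$r_j=\sigma_j\eta_j-\gamma_j\ell_j\qquad\text{whenever }a_j>0.$$
Substitute this in the identity $\sum_jb_jr_j=\sum_j(Ab)_jv_j-\sum_jb_j\mathsf n_j$. The vectors $\ell_j$ with $j\ne0$ cancel, and we find
$$r=\sigma h^*-Y,\qquad Y=\sum_jb_j\mathsf n_j+\sum_{j\ne0}\{\sigma_jb_j-(Ab)_j\}\eta_j. \tag{6.4}$$
By (G), $Y$ has values in $\mathsf K_1$ and $|Y|=\tau$. So $Y(x,\cdot)$ is a real stationary Gaussian noise with spectral density $\tau(x,\cdot)^2$. Since $Y=\sigma h^*-(Av)_0+\mathsf n_0$, we have $\tau(x,\cdot)\in L^\infty+L^2$ for almost every $x$.

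*The problem at one point.* On an arbitrary measurable subset of $\Omega_u$, move $h^*(x)$ towards $f_0(x)\Phi$, where $\Phi$ belongs to a countable dense subset of $\mathcal C_1$. The derivative of $\mathcal J$ in this direction is nonnegative. With the continuity provided by (5.4), we get for almost every $x$
$$\operatorname{Re}\int\langle r(x,\xi),\Phi(\xi)-h^*(x,\xi)\rangle\,d\xi\ge0\qquad\text{for all }\Phi\in\mathcal C_{f_0(x)}. \tag{6.5}$$
By (6.4), $h^*(x)$ is thus the unique minimizer over $\mathcal C_{f_0(x)}$ of
$$\int\big\{\tfrac12\sigma|\Phi|^2-\operatorname{Re}\langle\Phi,Y\rangle\big\}\,d\xi.$$
The unit vectors $Y/\tau$, replaced by $w$ where $\tau=0$, define a white noise. Conditioning on this noise preserves the constraint and the linear term, and does not increase the quadratic term. So $h^*(x)$ is a functional of this white noise and solves (2.5). This proves the first assertion.

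The bounds on $\sigma$ hold because (2.6) increases from $c_*$ to $c$ as the $\gamma_j$ go from $0$ to $\infty$.

*High frequencies.* As $R\to\infty$, $a(x,R\xi)\to0$ in $L^2$. The maps $(x,\xi)\mapsto(x_j,\xi)$ preserve measure, so all the $a_j$ tend to zero in measure. Then $v_j^w\to0$ and $|r_j^w|^2\to A_{jj}$. By (6.3), $\gamma_j\to\infty$, and so $\sigma\to c$.

*Low frequencies.* Fix an $x$ for which (6.5) holds, and a real radial $\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Constants may now depend on both.

For a small $\epsilon>0$, all $R\ge1$ and every real random variable $G$ with $|G|\le1$, the field $\epsilon R^{3/2}\psi(RD)G$ lies in $\mathcal C_{f_0(x)}$. This is because $|\xi|^{3/2}\psi(\xi)$ is the Fourier transform of an integrable function. Taking $G=-\operatorname{sign}(\psi(RD)r(x))$ in (6.5) gives
$$\|\psi(RD)r(x)\|_{L^1}\le CR^{-3/2}.$$
The $L^2$ norm of the same variable is bounded. By (4.2),
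$$R\,\|P_1\psi(RD)r(x)\|_{L^2}\le CR\,\|\psi(RD)r(x)\|_{L^{12/11}}\le CR^{-1/4}. \tag{6.6}$$
The square of the left side is $\int\psi(\xi)^2|P_1r(x,\xi/R)|^2\,d\xi$. So $P_1r(x,\xi/R)\to0$, locally in measure in $(x,\xi)$.

At frequency $\xi/R$ we therefore have $r_j^w\to0$ for all $j$, and $v^w\to A^{-1}\mathsf n$. By (6.3), $\gamma_j\to0$, and so $\sigma\to c_*$. ∎

We have $|(A^{-1}\mathsf n)_0|^2=1/c_*$ and $a\ge|v_0^w|$. The last step therefore also shows that, along some sequence $R\to\infty$,
$$\liminf a(x,\xi/R)^2\ge1/c_*(x,\theta)\qquad\text{for almost all }(x,\xi)\in\Omega\times\mathbb R^2. \tag{6.7}$$

### 6.3. Proof of Theorem 2.3

If the circle misses $\Omega^\circ$, then $I=\{0\}$ for every $\theta$. So (2.6) and (2.7) give $\sigma=\tau^2=c$.

Suppose the circle meets $\Omega^\circ$. Then $c_*<c$ on an open set of directions. Write $c=c(x,\cdot)$, and let $\Phi^\circ$ solve (2.5) at level $f_0(x)$ with $\sigma=\tau^2=c$. Take $\psi\ne0$ as above, and put
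$$X_R^\circ=R\,\psi(RD)c(D)\Phi^\circ,\qquad X_R=R\,\psi(RD)c(D)h^*(x).$$
The proof of (6.6) applies to the residual $c(D)\Phi^\circ-\sqrt c(D)W$. So $X_R^\circ$ is the sum of a centered normal variable with variance $s^2=\int\psi^2c\,d\xi$ and a term that tends to zero in $L^{12/11}$.

If the two random measures had the same law, so would $X_R$ and $X_R^\circ$. On an enlarged probability space, $X_R$ would then have the same decomposition. Its covariance with any standard normal variable would be at most $s+o(1)$, and hence $\limsup\|P_1X_R\|_{L^2}\le s$.

But for almost every such $x$, (6.7) and Fatou's lemma give, along the sequence in (6.7),
$$\liminf\|P_1X_R\|_{L^2}^2=\liminf\int\psi^2c^2\,a(x,\xi/R)^2\,d\xi\ge\int\psi^2\frac{c^2}{c_*}\,d\xi>s^2.$$
So the laws differ.

Finally, by convexity, two points of $\Omega^\circ$ can be at distance 2 exactly when the diameter exceeds 2. In that case the points $x$ concerned form a nonempty open set. ∎

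## 7. Concluding remarks

The dichotomy found in [8] between small and large supports persists in the plane, and under (C) both cases can be solved. For a large support, the information in the limit problem moves between the analogues of the two conjectured constants. Fine detail is governed by the diagonal constant $c$, and coarse detail by the constant $c_*$ of the smooth functionals.

Our convergence is in measure with respect to the location. It gives the limit law at a point drawn independently from any density on $\Omega$, but we have not proved convergence at a prescribed point. We also make no claim about the conjectures of [8] on the line itself, where Lemma 4.1 fails.

## 8. Appendix

### 8.1. Gaussian approximation

*Proof of Lemma 5.2.* Divide the plane into squares $E$ of side $n^{-1/4}$. Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n$. The counts $N_E$ of $S_1,\dots,S_N$ are independent Poisson variables.

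Couple each count by quantiles with a variable $G_E\sim N(0,nQ_0(E))$, independently over squares. We have $Q_0(E)\le|E|$ and $n|E|\to\infty$. The central limit theorem in the quadratic Wasserstein distance therefore gives, uniformly in $E$,
$$\mathbb E\{N_E-nQ_0(E)-G_E\}^2=o(n|E|).$$
Choose a white noise $W_n$ with $\sqrt n\int_E\sqrt{g_0}\,dW_n=G_E$ for all $E$, and let $W(z)=\delta W_n(\delta z)$.

For a function $u$, let $\bar u$ be the step function of its averages over the squares. Replacing $N$ by $n$ changes $n^{-1/2}\sum_{i\le N}\bar u(S_i)$ by a term with second moment at most $n^{-1/2}Q_0\bar u^2+(Q_0\bar u)^2$. Hence, uniformly in $u$,
$$\mathbb E\Big|\sqrt n(\mathbb Q_n-Q_0)u-\int u\sqrt{g_0}\,dW_n\Big|^2\le C\|u-\bar u\|_2^2+o(1)\|u\|_2^2+C\|u\|_1^2.$$
Apply this to $u_x=\delta\chi\,\phi_{\epsilon\delta}(x-\cdot)$ and integrate over $x$. The integral of $\|u_x\|_2^2$ is bounded, and that of $\|u_x\|_1^2$ is $O(\delta^2)$. The integral of $\|u_x-\bar u_x\|_2^2$ tends to zero, because $n^{-1/4}=o(\delta)$ and translation is continuous in $L^2$.

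Since $\delta\sqrt n=\delta^{-3/2}$, the field in the lemma is within $o(1)$ of $\delta\phi_{\epsilon\delta}*(\chi\sqrt{g_0}\,W_n)$ in $L^2(\mathbb P\times dx)$. By continuity of translation again, the latter is within $o(1)$ of $\chi(x)\sqrt{g_0(x)}\,(\phi_\epsilon*W)(Lx)$. ∎

### 8.2. Nonnegative competitors

*Proof of Lemma 5.3.* Write $|v|_s=\|D_n^sv\|_2$. Choose real $y_n\Rightarrow(1+|D|^{3/2})h$, and put $\nu_n=D_n^{3/2}(1+D_n^{3/2})^{-1}y_n$. By Lemma 4.3,
$$D_n^{-3/2}\nu_n\Rightarrow h,\qquad\nu_n\Rightarrow\nu=|D|^{3/2}h\ge-f_0.$$
By part (2) of that lemma, $\nu_n^+=\max(\nu_n,-f_0)$ satisfies $\|\nu_n^+-\nu_n\|\to0$. This correction need not be small in $|\cdot|_{-3/2}$, so we remove its local affine part.

*An auxiliary operator.* Let $\chi$ be a smooth radial probability density supported in $B$. Put $\rho=R\delta\le1$ and $\chi_y=\rho^{-2}\chi((\cdot-y)/\rho)$. Let $\pi_y$ be the orthogonal projection of $L^2(\chi_y\,dx)$ onto the affine functions. For a Borel set $G$, define
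$$K_Gv=\int_G\chi_y\,(v-\pi_yv)\,dy.$$
This operator is symmetric on $L^2$, and $0\le K_G\le1_G*\chi_0\le1$ in the sense of quadratic forms.

The Poincaré inequality on the disc $y+\rho B$ bounds the $L^2$ norm of $\nabla^i(v-\pi_yv)$ by $C\rho^{2-i}$ times that of $\nabla^2v$, for $i\le2$. Integrating over $y$ gives, uniformly in $G$,
$$\|K_Gv\|_2\le C\rho^2\|v\|_{H^2},\qquad\|K_Gv\|_{H^2}\le C\|v\|_{H^2}.$$
By duality and interpolation,
$$|K_Gv|_{-s}\le C|v|_{-s}\quad(0\le s\le2),\qquad|K_Gv|_{-3/2}\le CR^{3/2}|v|_0. \tag{8.1}$$

*The construction.* Fix $\eta>0$, and let $G$ be the set of $y\in\Omega_{3u/4}$ such that $|\pi_y\nu_n^+|\le\eta\inf_\Omega f_0$ on $y+\rho B$. For large $n$, the function $K_G\nu_n^+$ is supported in $\Omega_{u/2}$, has integral zero, and is at least $-(1+\eta)f_0$. So
$$f_0+(1+\eta)^{-1}K_G\nu_n^+$$
is a probability density. By a diagonal argument in $R$ and $\eta$, it suffices to show that
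$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,|\nu_n-K_G\nu_n^+|_{-3/2}^2=0. \tag{8.2}$$

In a rescaled orthonormal basis of affine functions, the three coefficients of $\pi_yv$ are $\psi_i(\rho D)v(y)$, for fixed Schwartz functions $\psi_i$. Moreover $1-K_{\mathbb R^2}=\sum_i|\psi_i|^2(\rho D)$. We have $\psi_i(\rho D)\nu_n^+\Rightarrow\psi_i(RD)\nu$, and this limit tends to zero as $R\to\infty$. By Markov's inequality, in the iterated limit of (8.2),
$$\mathbb E\,|\Omega_{3u/4}\setminus G|\to0. \tag{8.3}$$

Now write
$$\nu_n-K_G\nu_n^+=(1-K_{\mathbb R^2})\nu_n+K_G(\nu_n-\nu_n^+)+K_{G^c}\nu_n,$$
and measure each term in the norm $(\mathbb E|\cdot|_{-3/2}^2)^{1/2}$. The norm of the first term tends to $\|\sum_i|\psi_i|^2(RD)h\|$, which vanishes as $R\to\infty$. The second term tends to zero for each fixed $R$, by (8.1).

For the third term, split $\nu_n=\nu_n'+\nu_n''$ with $\nu_n'=1_{\{D_n>\epsilon\}}\nu_n$. By (8.1), the upper limit of the contribution of $\nu_n''$ is at most $C\|1_{\{|D|\le\epsilon\}}h\|$. This is small for small $\epsilon$, uniformly in $R$. For $\nu_n'$, interpolation and (8.1) give
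$$|K_{G^c}\nu_n'|_{-3/2}\le C\,|K_{G^c}\nu_n'|_0^{1/4}\big(\epsilon^{-2}|\nu_n|_0\big)^{3/4},$$
while
$$\mathbb E\,|K_{G^c}\nu_n'|_0^2\le\mathbb E\int(1_{G^c}*\chi_0)\,|\nu_n'|^2.$$
The part of the last integral outside $\Omega_u$ tends to zero, because the $\Rightarrow$-limit of $\nu_n'$ vanishes there. The part over $\Omega_u$ tends to zero in the iterated limit, by (8.3) and the uniform integrability of $|\nu_n'|^2$. Hölder's inequality, followed by $\epsilon\to0$, gives (8.2). ∎
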